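\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=26mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\Sd}{S_d^+}
\newcommand{\prd}{\mathscr{P}^2(\rd)}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}

\title{Fokker--Planck--Kolmogorov inclusions of the mean field type
with nonconvex and partly measurable right-hand sides}
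\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove an existence theorem for Fokker--Planck--Kolmogorov inclusions of the
mean field type in which the right-hand side need not be convex-valued and the
diffusion may degenerate. The right-hand side is Borel, compact-valued, locally
bounded, and satisfies a one-sided growth condition. At each point it is either
lower semicontinuous, or upper semicontinuous with a convex value.
Semicontinuity is required only in the measure and in the phase coordinates
outside a locally uniformly nondegenerate block of the diffusion matrix. This
block may be empty and may vary with the point. When the second alternative
holds throughout, we also prove that the solution set is compact and that
optimal controls exist for convex lower semicontinuous costs with a quadratic
lower bound. These results extend theorems of Averboukh on jointly upper
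semicontinuous convex-valued right-hand sides of linear growth.

\medskip\noindent\textbf{MSC (2020):} 34A60, 35Q84, 49J21, 54C65, 60H10.
\end{abstract}

\section{Introduction}

The subject of this paper is the Fokker--Planck--Kolmogorov (FPK) equation
\begin{equation}\label{eq:FPK}
\partial_t m_t=L_t^*m_t,\qquad
L_t\phi(x)\triangleq\nabla\phi(x)\cdot b(t,x)
+\tfrac12\tr\big(\nabla^2\phi(x)A(t,x)\big),
\end{equation}
whose coefficients are unknown and are subject to the constraint
\begin{equation}\label{eq:incl}
(b(t,x),A(t,x))\in F(t,x,m_t)
\quad\text{for $m_t$-a.e. $x\in\rd$ and a.e. $t\in[0,T]$.}
\end{equation}
Here $F(t,x,m)$ is a given set of pairs $(\beta,\Sigma)$, each formed by a drift
vector and a diffusion matrix. Averboukh \cite{Av} introduced this problem under
the name of FPK inclusion of the mean field type. He proved existence of
solutions, compactness of the solution set and existence of optimal controls,
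assuming that $F$ is upper semicontinuous in $(t,x,m)$, has convex values and
obeys the usual linear growth bounds.

The standard example is the controlled McKean--Vlasov equation
\begin{equation}\label{eq:MKV}
\begin{gathered}
dX_t=a(t,X_t,m_t,u_t)\,dt+\sigma(t,X_t,m_t,u_t)\,dW_t,\\
u_t\in U(t,X_t,m_t),\qquad m_t=\operatorname{Law}(X_t),
\end{gathered}
\end{equation}
where $F$ is the image of $U$ under $(a,\sigma\sigma^\top)$. This image is
usually not convex. Convexity is hard to remove because \eqref{eq:incl} asks for
a \emph{feedback} with values in $F$. A weak limit of feedbacks is only known to
take values in the convex hull of $F$. The same is true of the feedback obtained
from a non-Markovian control by conditioning on $X_t$.

Our main result, Theorem~\ref{th:existence}, weakens the assumptions of the
existence theorem of \cite{Av} in three ways. The mapping $F$ is assumed to be
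Borel and compact-valued.
\begin{itemize}
\item Convexity is not required at points of lower semicontinuity. In
particular, continuous and lower semicontinuous mappings with nonconvex values
are allowed, with no Lipschitz condition and no ellipticity.
\item No semicontinuity is required in time, nor in the coordinates belonging to
a block of $\Sigma$ that is uniformly nondegenerate near the given point. The
block may change from point to point.
\item Linear growth is replaced by local boundedness and a one-sided inequality,
with constants that are integrable in time.
\end{itemize}
In the upper semicontinuous convex case, the last two improvements carry over to
the compactness theorem and to the control problem. We also show that upper
semicontinuity without convexity does not give existence, even if the diffusion
is the identity.

The main step is to construct a Borel selection of $F$ that, roughly speaking,
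inherits continuity from the lower semicontinuity of $F$ everywhere except on
countably many hypersurfaces in the variables $(x,m)$. We call them walls. The
walls move so irregularly in time that no H\"older continuous path stays on one
of them for a set of times of positive measure. Consequently a diffusion,
however degenerate, does not see the jumps of the selection across the walls.

We now review related work. For ordinary differential inclusions, existence
without convexity is due to Filippov \cite{Fil} for continuous right-hand sides,
and to Bressan \cite{Br80} and {\L}ojasiewicz \cite{Lo80} for lower
semicontinuous ones. Conditions that mix the convex and the nonconvex cases go
back to Olech \cite{Ol}; see also \cite{Lo85,To}. The idea of reducing the lower
semicontinuous problem to an equation with a suitably discontinuous selection is
Bressan's \cite{Br88,Br90,BC}. His selections are continuous along cones, which
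suits trajectories of bounded speed but not diffusion paths. The walls take the
place of the cones. As in his work, the selection is built by successive
refinement, in the manner of Michael's zero-dimensional theorem \cite{Mi}.

For stochastic differential inclusions we refer to \cite{Ki13,Lev}. Nonconvex
ones were solved by successive approximations in \cite{Ki94}, and
one-dimensional inclusions without drift were treated in \cite{Lep}. First-order
inclusions in the Wasserstein space whose admissible velocities are continuous
vector fields are studied in \cite{BF1,BF2}.

For equations, the fact that nondegenerate noise compensates for a lack of
continuity is due to Krylov \cite{Kr}, and its partially degenerate version to
Nisio \cite{Ni}. McKean--Vlasov equations with a fixed nondegenerate block are
solved in \cite{Ve,PRV}. These two papers allow interaction kernels that are
discontinuous for the Wasserstein metric, so our theorem does not contain their
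results. Lyapunov conditions for McKean--Vlasov equations with continuous
coefficients appear in \cite{HSS}. From \cite{Av} we take the use of a moment
gauge function, the approximation scheme with frozen measure and small added
noise, and the passage to the limit through relaxed processes.

Sections~\ref{sect:prel} and~\ref{sect:main} contain the notation and the
statements. A priori bounds are derived in Section~\ref{sect:bounds}. The
selection is built in Section~\ref{sect:selection}, and
Section~\ref{sect:limit} describes limits of approximate solutions. The three
theorems are proved in Sections~\ref{sect:existence}--\ref{sect:control}.
Section~\ref{sect:examples} gives counterexamples.

\section{Preliminaries}\label{sect:prel}

\begin{itemize}
\item We fix $T>0$. The Lebesgue measure of a set $B$ is written $|B|$.

\item $\prd$ is the Polish space of probability measures on $\rd$ with
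$\M_2(m)\triangleq(\int|x|^2m(dx))^{1/2}<\infty$, endowed with the Wasserstein
metric $W_2$. Convergence in $W_2$ is narrow convergence together with
convergence of $\M_2$. A subset is precompact if and only if its second moments
are uniformly integrable \cite[Proposition 7.1.5]{AGS}.

\item We put $Z\triangleq\rd\times\prd$ and $V\triangleq\rd\times\Sd$, where
$\Sd$ is the cone of symmetric nonnegative matrices. Their elements are written
$z=(x,m)$, $z'=(x',m')$ and $v=(\beta,\Sigma)$. The set $V$ carries the
Euclidean norm $|\cdot|$.

\item For $J\subset\{1,\dots,d\}$, we let $x_J\triangleq(x_i)_{i\in J}\in\R^J$
and $\Sigma_J\triangleq(\Sigma_{ij})_{i,j\in J}$. The space
$[0,T]\times\R^\varnothing$ is identified with $[0,T]$. Conditions on
$\Sigma_\varnothing$ are void.

\item A multivalued mapping $\Phi$ is lower semicontinuous at $z$ if each open
set that meets $\Phi(z)$ meets $\Phi(z')$ for all $z'$ near $z$. It is upper
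semicontinuous at $z$ if each open set that contains $\Phi(z)$ contains
$\Phi(z')$ for all $z'$ near $z$.

\item A mapping $F:[0,T]\times Z\rightrightarrows V$ with nonempty compact
values is called Borel if $\operatorname{dist}(v,F(\cdot,\cdot))$ is Borel for
each $v$. Its graph is then Borel. Moreover, for each Borel
$w:[0,T]\times Z\to V$, a point of $F(t,z)$ nearest to $w(t,z)$ can be chosen in
a Borel way \cite[Theorem 18.19]{AB}.

\item Continuous images of Borel subsets of Polish spaces (analytic sets) and
their complements (coanalytic sets) are universally measurable
\cite[Theorem 21.10]{Ke}.

\item For a path $X:[0,T]\to\rd$, we set
$\|X\|_{1/4}\triangleq\sup_t|X_t|+\sup_{s\ne t}|X_t-X_s|/|t-s|^{1/4}$.

\item A narrowly continuous flow of probabilities solves \eqref{eq:FPK} if
\[
\int_0^T\!\!\int_{\rd}(\partial_t\varphi+L_t\varphi)\,m_t(dx)\,dt=0
\qquad\text{for all }\varphi\in C_c^{1,2}((0,T)\times\rd).
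\]
Equivalently \cite[\S6.1]{BKRS}, for all $\phi\in C_c^2(\rd)$ and $s<t$,
\begin{equation}\label{eq:integrated}
\int\phi\,dm_t-\int\phi\,dm_s=\int_s^t\!\!\int L_r\phi\,dm_r\,dr.
\end{equation}
\end{itemize}

We use three known results on diffusions.
\begin{enumerate}[label=(K\arabic*)]
\item\label{K:super} \emph{Superposition principle}
(\cite[Theorem 1.1]{BRS} and \cite[\S5.4]{KS}). Let $b$ and
$A=\sigma\sigma^\top$ be locally bounded, with $b,\sigma$ Borel. Let a narrowly
continuous flow of probabilities solve \eqref{eq:FPK}, and assume that
\[
\int_0^T\!\!\int\frac{|A(t,x)|+|x\cdot b(t,x)|}{(1+|x|)^2}\,m_t(dx)\,dt<\infty.
\]
Then $dX_t=b(t,X_t)dt+\sigma(t,X_t)dW_t$ has a weak solution with
$\operatorname{Law}(X_t)=m_t$ for all $t$.

\item\label{K:exist} \emph{Existence in the elliptic case}
(\cite[Theorem 2.6.1]{Kr}, \cite[Theorem 6.6.2]{BKRS}). If $b,A$ are bounded and
Borel and $A\ge\varepsilon\Id$ with $\varepsilon>0$, then \eqref{eq:FPK} has a
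narrowly continuous probability solution for each initial distribution. If the
latter is in $\prd$, the solution is $W_2$-continuous by \ref{K:super}.

\item\label{K:krylov} \emph{Krylov's estimate} \cite[Theorem 2.3.4]{Kr}. Let
$dY_t=\alpha_tdt+\sigma_tdW_t$ be an It\^o process in $\R^k$ with
$|\alpha_t|+|\sigma_t|\le K$. Then, for each Borel $\varphi\ge0$,
\[
\E\int_0^T(\det\sigma_t\sigma_t^\top)^{1/(k+1)}\varphi(t,Y_t)\,dt
\le C(k,K,T)\,\|\varphi\|_{L^{k+1}([0,T]\times\R^k)}.
\]
\end{enumerate}

\section{Main results}\label{sect:main}

Let $F:[0,T]\times Z\rightrightarrows V$ be given. We use the notion of solution
from \cite{Av}, and include continuity of the flow so that the initial condition
makes sense.

\begin{definition}\label{def:solution}
A flow $(m_t)\in C([0,T];\prd)$ solves the FPK inclusion if \eqref{eq:FPK} and
\eqref{eq:incl} hold for some Borel function $(b,A):[0,T]\times\rd\to V$.
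\end{definition}

The set of such triples $((m_t),b,A)$ with $m_0=\nu$ is denoted by
$\mathcal E_F(\nu)$, and the set of the corresponding flows by
$\mathcal S_F(\nu)$. For $\K\subset\prd$, we put
$\mathcal S_F(\K)\triangleq\bigcup_{\nu\in\K}\mathcal S_F(\nu)$.

\begin{hypothesis}\label{hyp:growth}
The mapping $F$ is Borel and has nonempty compact values. There are
$\delta\in(0,1]$, an integrable Borel function $\ell:[0,T]\to[1,\infty)$ and
constants $C_R$, $R>0$, such that each $v=(\beta,\Sigma)\in F(t,x,m)$ satisfies
\begin{gather}
|v|\le C_R\,\ell(t)\quad\text{whenever }|x|+\M_2(m)\le R,\label{eq:local}\\
2x\cdot\beta+(1+\delta)\tr\Sigma\le\ell(t)\big(1+|x|^2+\M_2^2(m)\big).
\label{eq:onesided}
\end{gather}
\end{hypothesis}

For instance, $\beta=-|x|^2x$ and $\Sigma=d^{-1}|x|^4\Id$ are allowed. The next
definition singles out the coordinates in which no regularity will be needed.

\begin{definition}\label{def:pattern}
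A \emph{noise pattern} for $F$ is a Borel mapping $I$ from $[0,T]\times Z$ to
the subsets of $\{1,\dots,d\}$ with the following property. For each $(t,z)$
there are $\lambda>0$ and a neighborhood $O$ of $z$ such that
\[
I(t,z')\supset I(t,z)\quad\text{and}\quad\Sigma_{I(t,z)}\ge\lambda\Id
\qquad\text{for all }z'\in O,\ (\beta,\Sigma)\in F(t,z').
\]
The \emph{leaf} through $z=(x,m)$ at time $t$ is
\[
\Lambda(t,z)\triangleq\{(x',m')\in Z:\ x'_{I(t,z)}=x_{I(t,z)}\}.
\]
A set $\mathcal N\subset[0,T]\times Z$ is \emph{thin} if there are Borel sets
$N_J\subset[0,T]\times\R^J$ of Lebesgue measure zero, $J\subset\{1,\dots,d\}$,
such that
\begin{equation}\label{eq:thin}
\mathcal N=\{(t,z):\ (t,x_{I(t,z)})\in N_{I(t,z)}\}.
\end{equation}
\end{definition}

A finite union of thin sets is thin.

\begin{hypothesis}\label{hyp:semi}
There is a noise pattern for $F$ such that, for each $(t,z)$ outside a thin set,
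at least one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item\label{alt:lsc} the restriction of $F(t,\cdot)$ to $\Lambda(t,z)$ is lower
semicontinuous at $z$;
\item\label{alt:usc} this restriction is upper semicontinuous at $z$, and
$F(t,z)$ is convex.
\end{enumerate}
\end{hypothesis}

Here are some special cases.
\begin{itemize}
\item The pattern $I\equiv\varnothing$ is available for every $F$, and its only
leaf is $Z$. The mappings considered in \cite{Av} (where closedness of the
values is used implicitly) satisfy Hypothesis~\ref{hyp:growth} with constant
$\ell$, and satisfy \ref{alt:usc} everywhere for this pattern.
\item If the matrices $\Sigma$ are locally uniformly positive definite, one can
take $I\equiv\{1,\dots,d\}$. Hypothesis~\ref{hyp:semi} then concerns only the
mappings $m\mapsto F(t,x,m)$, for Lebesgue-a.e. $(t,x)$.
\item For kinetic systems with uniformly nondegenerate noise in the velocities,
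$I$ can be the set of velocity coordinates.
\item If $\Sigma=\operatorname{diag}(x_1^2,\dots,x_d^2)$, one can take
$I(t,z)=\{i:x_i\ne0\}$. Semicontinuity in $x_i$ is then needed only at points
where $x_i=0$.
\end{itemize}

\begin{theorem}\label{th:existence}
Under Hypotheses~\ref{hyp:growth} and~\ref{hyp:semi}, the set
$\mathcal S_F(\nu)$ is nonempty for each $\nu\in\prd$.
\end{theorem}

\begin{remark}
In \eqref{eq:MKV}, let $a,\sigma$ be continuous, and let $U$ be lower
semicontinuous with nonempty compact values in a Euclidean space. Then $F$ is
lower semicontinuous, hence Borel. So Theorem~\ref{th:existence} applies as soon
as \eqref{eq:local} and \eqref{eq:onesided} hold. Filippov's lemma
\cite[Theorem 18.17]{AB} and Lemma~\ref{lm:process} below then give a weak
solution of \eqref{eq:MKV} with a Borel feedback control $u_t=u(t,X_t)$.
\end{remark}

\begin{theorem}\label{th:compact}
Assume Hypotheses~\ref{hyp:growth} and~\ref{hyp:semi}.
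\begin{enumerate}[label=(\roman*)]
\item For each compact $\K\subset\prd$, the set $\mathcal S_F(\K)$ is precompact
in $C([0,T];\prd)$. It is compact if \ref{alt:usc} holds outside a thin set.
\item If \ref{alt:lsc} holds outside a thin set, then $F$ has a Borel selection
$f$ such that $\mathcal S_{\{f\}}(\K)$ is nonempty and compact for each nonempty
compact $\K\subset\prd$.
\end{enumerate}
\end{theorem}

Thus, in the lower semicontinuous case, a single feedback $f(t,x,m)$ serves all
initial distributions. The whole set $\mathcal S_F(\nu)$ need not be closed in
this case (Example~\ref{ex:closed}).

Finally, let $G:\prd\to(-\infty,+\infty]$ and
$f_0:[0,T]\times Z\times V\to(-\infty,+\infty]$. Put
\[
\mathcal J[(m_t),b,A]\triangleq G(m_T)
+\int_0^T\!\!\int f_0\big(t,x,m_t,b(t,x),A(t,x)\big)\,m_t(dx)\,dt,
\]
and let $\operatorname{Val}(\nu)$ be the infimum of $\mathcal J$ over
$\mathcal E_F(\nu)$.

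\begin{theorem}\label{th:control}
Assume Hypotheses~\ref{hyp:growth} and~\ref{hyp:semi}, with \ref{alt:usc}
holding outside a thin set. Suppose also that
\begin{itemize}
\item $G$ is lower semicontinuous, and $f_0$ is Borel and convex in $v$;
\item for $(t,z)$ outside a thin set and $v\in F(t,z)$, the restriction of
$f_0(t,\cdot,\cdot)$ to $\Lambda(t,z)\times V$ is lower semicontinuous at
$(z,v)$;
\item for each compact $\K'\subset\prd$ there is $C$ such that
$f_0(t,x,m,v)\ge-C\ell(t)(1+|x|^2)$ whenever $m\in\K'$ and $v\in F(t,x,m)$.
\end{itemize}
Then the infimum is attained for each $\nu\in\prd$, and
$\operatorname{Val}:\prd\to(-\infty,+\infty]$ is lower semicontinuous.
\end{theorem}

Two conventions are used in all proofs. First, we assume that $\ell\equiv1$.
Indeed, the change of time $s=\int_0^t\ell(r)\,dr$ and its inverse are
absolutely continuous. By \eqref{eq:integrated}, it transforms the problem with
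data $(F,f_0)$ into the problem with data $(F/\ell,f_0/\ell)$. It preserves noise
patterns, thin sets and all the semicontinuity assumptions.

Second, for a triple in $\mathcal E_F(\nu)$ we assume that \eqref{eq:incl} holds
for \emph{all} $(t,x)$. This is achieved by redefining $(b,A)$ on a Borel set of
$m_t(dx)\,dt$-measure zero by means of a Borel selection of $F$.

\section{A priori bounds for linear FPK equations}\label{sect:bounds}

We begin with a variant of the moment gauge function of \cite[Section 4]{Av}
that is adapted to \eqref{eq:onesided}.

\begin{lemma}\label{lm:gauge}
For each compact $\K\subset\prd$ there is an increasing convex function
$\Psi\in C^2([0,\infty))$ such that $\Psi(0)=0$, $\Psi(r)/r\to\infty$ as
$r\to\infty$, and
\[
2r\Psi''(r)\le\delta\Psi'(r),\qquad r\Psi'(r)\le2\Psi(r),\qquad
\sup_{\nu\in\K}\int\Psi(1+|x|^2)\,\nu(dx)<\infty.
\]
\end{lemma}

\begin{proof}
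Choose $R_1\ge1$ and $R_{j+1}\ge eR_j$ so that
$\int_{1+|x|^2\ge R_j}(1+|x|^2)\,\nu(dx)\le2^{-j}$ for all $\nu\in\K$. Let
$\theta$ be smooth, with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$
and $0\le\theta'\le2$. Put
\[
g(r)\triangleq\frac4\delta+\sum_{j\ge1}\theta\big(\log(r/R_j)\big),\qquad
\Psi(r)\triangleq\int_0^rg(s)\,ds.
\]
The intervals $(R_j,eR_j)$ are disjoint, so $0\le2rg'\le4\le\delta g$. Hence
$(rg)'\le2g$ and $rg\le2\Psi$. Since $g\to\infty$, the function $\Psi$ is
superlinear. The bound on the integrals follows from
$\Psi(r)\le rg(r)\le4r/\delta+\sum_jr\mathbf 1_{\{r\ge R_j\}}$.
\end{proof}

The following class contains the solutions of the inclusion and the
approximations used later. Given a flow, write
$\M_*(t)\triangleq\max_{s\le t}\M_2(m_s)$.

\begin{definition}
A triple $((m_t),b,A)$ is \emph{admissible} if $(m_t)\in C([0,T];\prd)$ solves
\eqref{eq:FPK} with the Borel coefficients $(b,A)$ and, for all $(t,x)$,
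\begin{enumerate}[label=(L\arabic*)]
\item\label{L:local} $|(b,A)(t,x)|\le C_R+d$ whenever $|x|+\M_*(t)\le R$;
\item\label{L:onesided}
$2x\cdot b(t,x)+(1+\delta)\tr A(t,x)\le(1+2d)(1+|x|^2+\M_*^2(t))$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lm:process}
Each admissible triple satisfies the assumptions of \ref{K:super}.
\end{lemma}

\begin{proof}
The function $\M_*$ is bounded. So the coefficients are locally bounded and, for
some $C$,
\[
H\triangleq C(1+|x|^2)-2x\cdot b-(1+\delta)\tr A\ge0.
\]
Let $\zeta$ be smooth, concave and nondecreasing, with $\zeta(r)=r$ on $[0,1]$
and $\zeta$ constant on $[2,\infty)$. The function $\phi(x)=k\zeta(|x|^2/k)$ is
constant outside a ball, so it may be used in \eqref{eq:integrated}. We have
$0\le\phi(x)\le|x|^2$ and
\[
L_t\phi\le\zeta'(|x|^2/k)\,(2x\cdot b+\tr A)
=\zeta'(|x|^2/k)\big(C(1+|x|^2)-H-\delta\tr A\big).
\]
Therefore
\[
\int_0^T\!\!\int_{|x|^2\le k}(H+\delta\tr A)\,m_t(dx)\,dt
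\le\M_2^2(m_0)+CT(1+\M_*^2(T)).
\]
Letting $k\to\infty$ shows that $H$ and $\tr A$ are integrable. Hence so are
$|A|$ and $x\cdot b$.
\end{proof}

We call the process $X$ given by \ref{K:super} with $\sigma=A^{1/2}$ the process
associated with the triple. We put
$\tau_R\triangleq\inf\{t:|X_t|\ge R\}\wedge T$.

\begin{lemma}\label{lm:bounds}
Let $\K\subset\prd$ be compact. The admissible triples with $m_0\in\K$ have the
following properties.
\begin{enumerate}[label=(\roman*)]
\item All measures $m_t$ lie in one compact set $\K'\subset\prd$, and the
functions $t\mapsto\M_2^2(m_t)-Ct$ are nonincreasing for one constant $C$.
\item $\Prob(\|X\|_{1/4}\ge R)\to0$ as $R\to\infty$, uniformly over the triples.
\item The flows form a precompact subset of $C([0,T];\prd)$.
\end{enumerate}
\end{lemma}

\begin{proof}
It\^o's formula, localization, Fatou's lemma and \ref{L:onesided} give
\[
\M_2^2(m_t)\le\M_2^2(m_s)+(1+2d)\int_s^t(1+2\M_*^2(r))\,dr,\qquad s<t.
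\]
With $s=0$, Gronwall's inequality bounds $\M_*(T)$ uniformly. This proves the
second part of (i). It also shows that the coefficients are uniformly bounded on
balls, and that $2x\cdot b+(1+\delta)\tr A\le C'(1+|x|^2)$ with a common constant
$C'$.

Take $\Psi$ from Lemma~\ref{lm:gauge} and write $r=1+|x|^2$. Since
$x\cdot Ax\le r\tr A$,
\begin{align*}
L_t\big[\Psi(1+|x|^2)\big]&=\Psi'(r)(2x\cdot b+\tr A)+2\Psi''(r)\,x\cdot Ax\\
&\le\Psi'(r)\big(2x\cdot b+(1+\delta)\tr A\big)\le2C'\Psi(r).
\end{align*}
Thus $e^{-2C't}\Psi(1+|X_t|^2)$ is a nonnegative supermartingale with uniformly
bounded initial expectation. Hence the integrals $\int\Psi(1+|x|^2)\,m_t(dx)$ are
uniformly bounded, which completes the proof of (i). Moreover, by the maximal
inequality, $\Prob(\sup_t|X_t|\ge R)\to0$ uniformly.

Before the time $\tau_R$ the coefficients are uniformly bounded. The
Burkholder--Davis--Gundy inequality gives
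$\E|X_{t\wedge\tau_R}-X_{s\wedge\tau_R}|^8\le C(R)|t-s|^4$. By Kolmogorov's
criterion, the $1/4$-H\"older seminorm of $X_{\cdot\wedge\tau_R}$ has uniformly
bounded expectation for each $R$. Together with the preceding paragraph, this
gives (ii).

Finally,
\[
W_2^2(m_s,m_t)\le R^2|t-s|^{1/2}
+2\E\big[(|X_s|^2+|X_t|^2)\mathbf 1_{\{\|X\|_{1/4}\ge R\}}\big].
\]
By (i) and (ii), the last term tends to zero uniformly as $R\to\infty$. So the
flows are equicontinuous, and (iii) follows from the Arzel\`a--Ascoli theorem.
\end{proof}

\section{Selection of the right-hand side}\label{sect:selection}

\subsection{Moving walls}

For $t\in[0,T)$, let $e_j(t)\in\{0,1\}$ be the $j$-th binary digit of $t/T$, that
is, the parity of $\lfloor2^jt/T\rfloor$. Define
\[
h(t)\triangleq\sum_{k\ge1}2^{-k}e_{5k}(t),\qquad h(T)\triangleq0.
\]

\begin{lemma}\label{lm:h}
Let $u:[0,T]\to\R$ be continuous, and suppose that
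\begin{equation}\label{eq:tame}
\sup_{s\ne t}\frac{|u(s)-u(t)|}{|s-t|^{1/4}}<\infty\quad\text{for a.e. }t.
\end{equation}
Then $|\{t:u(t)=h(t)\}|=0$.
\end{lemma}

\begin{proof}
Suppose not. Then, for some $C$, the Borel set $E$ of those $t$ at which
$u(t)=h(t)$ and the supremum in \eqref{eq:tame} is at most $C$ has positive
measure. By Lebesgue's density theorem, $|E\cap\Delta|>|\Delta|/2$ for some
interval $\Delta=[iT2^{-j},(i+1)T2^{-j})$.

If $5k>j$, switching the digit $e_{5k}$ is a measure-preserving bijection of
$\Delta$. It therefore sends some $t\in E$ to some $t'\in E$. For these points,
\[
2^{-k}=|h(t)-h(t')|=|u(t)-u(t')|\le C\,(T2^{-5k})^{1/4}.
\]
This is false for large $k$.
\end{proof}

Condition \eqref{eq:tame} holds for $1/4$-H\"older functions. It also holds for
continuous functions of bounded variation, since they are differentiable almost
everywhere.

Fix a sequence $\phi_k\in C_c^\infty(\rd)$ that is dense in $C_0(\rd)$. By
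\emph{coordinates} on $Z$ we mean the continuous functions
\[
x_i\ \ (1\le i\le d),\qquad\int\phi_k\,dm\ \ (k\ge1),\qquad\M_2^2(m).
\]
A sequence converges to $z$ in $Z$ if and only if all its coordinates converge to
those of $z$. Let $\psi_1,\psi_2,\dots$ enumerate the functions $\pi-q$, where
$\pi$ is a coordinate and $q\in\mathbb Q$. The union of the walls is the Borel set
\[
\mathcal H\triangleq\{(t,z)\in[0,T]\times Z:\ \psi_j(z)=h(t)\text{ for some }j\}.
\]

\begin{lemma}\label{lm:walls}
Let $(m_t)$ be the limit in $C([0,T];\prd)$ of the flows $(m^n_t)$ of admissible
triples. Then $(t,x,m_t)\notin\mathcal H$ for $m_t(dx)\,dt$-a.e. $(t,x)$.
\end{lemma}

\begin{proof}
The measures $m^n_0$ lie in a compact set, so Lemma~\ref{lm:bounds} applies. By
\eqref{eq:integrated} and \ref{L:local}, the functions
$t\mapsto\int\phi_k\,dm^n_t$ are Lipschitz uniformly in $n$. Hence
$t\mapsto\int\phi_k\,dm_t$ is Lipschitz. By Lemma~\ref{lm:bounds}(i), the
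continuous function $t\mapsto\M_2^2(m_t)$ has bounded variation. So
Lemma~\ref{lm:h} disposes of the walls defined by the coordinates that depend on
$m$.

The sets $\{\|X\|_{1/4}\le R\}$ are compact in $C([0,T];\rd)$. By
Lemma~\ref{lm:bounds}(ii), the laws of the associated processes have a limit
point $P$, and $P$ is concentrated on $1/4$-H\"older paths. Its one-dimensional
time marginals are $m_t$. By Fubini's theorem and Lemma~\ref{lm:h},
\[
\int_0^Tm_t\{x:x_i-q=h(t)\}\,dt
=\int\big|\{t:(X_t)_i-q=h(t)\}\big|\,P(dX)=0.\qedhere
\]
\end{proof}

\subsection{Construction of the selection}

From now on, the noise pattern $I$ is fixed.

\begin{proposition}\label{prop:selection}
There are a Borel selection $f$ of $F$ and a thin set $\mathcal N_f$ with the
following property. If $(t,z)\notin\mathcal H\cup\mathcal N_f$ and \ref{alt:lsc}
holds at $(t,z)$, then the restriction of $f(t,\cdot)$ to $\Lambda(t,z)$ is
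continuous at $z$.
\end{proposition}

\begin{proof}
\emph{Step 1: cells.} Let $a_n(t,z)\in\{0,1\}^n$ be the word whose $j$-th letter
is $1$ exactly when $\psi_j(z)>h(t)$. For $a\in\{0,1\}^n$, put
\[
Z_a(t)\triangleq\{z:a_n(t,z)=a\},\qquad Z_n(t,z)\triangleq Z_{a_n(t,z)}(t).
\]
The sets $Z_n(t,z)$ contain $z$ and decrease in $n$. If $(t,z)\notin\mathcal H$,
each of them is a neighborhood of $z$.

Every neighborhood of $z$ contains $Z_n(t,z)$ for large $n$. Indeed, let
$z_n\in Z_n(t,z)$, let $\pi$ be a coordinate, and let $q<\pi(z)-h(t)<q'$ with
$q,q'$ rational. Then $q<\pi(z_n)-h(t)\le q'$ for large $n$. Hence
$\pi(z_n)\to\pi(z)$ for each $\pi$, and so $z_n\to z$.

For each word $a$ and index $i$, the set
$\{t:\ i\in I(t,z')\text{ for all }z'\in Z_a(t)\}$ is coanalytic, hence Lebesgue
measurable. There are countably many such sets. Choose a Borel set
$\mathcal T_0\subset[0,T]$ of full measure whose intersection with each of them
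is Borel. Define
\[
J_n(t,z)\triangleq\bigcap_{z'\in Z_n(t,z)}I(t,z')\ \text{ if }t\in\mathcal T_0,
\qquad J_n(t,z)\triangleq\varnothing\ \text{ otherwise}.
\]
The mapping $J_n$ is Borel, depends on $z$ only through $a_n(t,z)$, and increases
with $n$. Therefore, for fixed $t$, the \emph{cells}
\[
D_n(t,z)\triangleq\{z'\in Z_n(t,z):\ x'_{J_n(t,z)}=x_{J_n(t,z)}\}
\]
form a partition of $Z$, and these partitions become finer as $n$ grows.

Let $t\in\mathcal T_0$. By Definition~\ref{def:pattern}, $J_n(t,z)=I(t,z)$ for
large $n$. If also $(t,z)\notin\mathcal H$, it follows that
\begin{equation}\label{eq:base}
\text{the cells $D_n(t,z)$, $n$ large, are a base of neighborhoods of $z$ in
$\Lambda(t,z)$.}
\end{equation}

\emph{Step 2: a Borel test.} Equip $V$ with the complete metric
$\rho(v,v')\triangleq|v-v'|\wedge1$, and fix a dense sequence $V_0\subset V$. For
a word $a$, a set $J\subset\{1,\dots,d\}$, a point $v\in V_0$ and a rational
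$r>0$, let $\Theta(a,J,v,r)$ be the set of all $(t,y)\in[0,T]\times\R^J$ such that
\[
\rho(v,F(t,z'))<r\quad\text{for all }z'\in Z_a(t)\text{ with }x'_J=y.
\]
This set is coanalytic. So it contains a Borel set $\Theta'(a,J,v,r)$ such that
$\Theta\setminus\Theta'$ is Lebesgue null. For each $J$, take a Borel null set
$N_J$ containing all these differences and the set
$([0,T]\setminus\mathcal T_0)\times\R^J$. Define $\mathcal N_f$ by
\eqref{eq:thin}.

We say that $(v,r)$ \emph{passes the $n$-th test at $(t,z)$} if
$(t,x_J)\in\Theta'(a,J,v,r)$ for $a=a_n(t,z)$ and $J=J_n(t,z)$. This condition is
Borel in $(t,z)$ and has the same outcome at all points of $D_n(t,z)$. It implies
$\rho(v,F(t,z))<r$.

\emph{Step 3: recursion.} We define Borel functions $w_n(t,z)\in V_0$ and
$r_n(t,z)>0$. Let $w_0$ be the first element of $V_0$, and let $r_0\triangleq2$.
For $n\ge1$, look for $v\in V_0$ such that $\rho(v,w_{n-1})<r_{n-1}$ and
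$(v,r_{n-1}/2)$ passes the $n$-th test at $(t,z)$. If there is one, let $w_n$ be
the first such $v$, and put $r_n\triangleq r_{n-1}/2$. Otherwise put
$(w_n,r_n)\triangleq(w_{n-1},r_{n-1})$.

By induction, $(w_n,r_n)$ is constant on each cell $D_n(t,z)$, and
\[
\rho(w_n,F(t,z))<r_n,\qquad\rho(w_n,w_{n-1})\le2(r_{n-1}-r_n).
\]
Hence $w_n$ converges pointwise to a Borel function $w$, and
$\rho(w,w_n)\le2r_n$. Let $f(t,z)$ be a point of $F(t,z)$ nearest to $w(t,z)$,
chosen in a Borel way. Then $\rho(f,w)\le3r_n$ and $\rho(f,w_n)\le5r_n$ for all
$n$. Consequently,
\begin{equation}\label{eq:osc}
\rho\big(f(t,z'),f(t,z)\big)\le10\,r_n(t,z)\quad\text{for all }z'\in D_n(t,z).
\end{equation}

\emph{Step 4: continuity.} Let $(t,z)\notin\mathcal H\cup\mathcal N_f$ satisfy
\ref{alt:lsc}. Then $t\in\mathcal T_0$. In view of \eqref{eq:base} and
\eqref{eq:osc}, it suffices to prove that $r_n(t,z)\to0$.

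If this fails, then $(w_n,r_n)(t,z)$ equals a fixed pair $(\bar w,\bar r)$ for
all large $n$. Choose $\bar v\in F(t,z)$ with $\rho(\bar v,\bar w)<\bar r$. Then
choose $v\in V_0$ with $\rho(v,\bar w)<\bar r$ and $\rho(v,\bar v)<\bar r/2$. By
\ref{alt:lsc} and \eqref{eq:base}, for large $n$ we have
$\rho(v,F(t,z'))<\bar r/2$ for all $z'\in D_n(t,z)$. This means that
\[
(t,x_J)\in\Theta(a_n(t,z),J,v,\bar r/2),\qquad J=J_n(t,z)=I(t,z).
\]
Since $(t,x_J)\notin N_J$, the pair $(v,\bar r/2)$ passes the $n$-th test. So
$r_n=\bar r/2$, a contradiction.
\end{proof}

\section{Limits of relaxed processes}\label{sect:limit}

One limit theorem will serve all three proofs. Its data are
\begin{itemize}
\item admissible triples $((m^n_t),b^n,A^n)$ whose flows converge to $(m_t)$ in
$C([0,T];\prd)$;
\item Borel flows $(\tilde m^n_t)$ in $\prd$ with
$\sup_tW_2(\tilde m^n_t,m_t)\to0$;
\item Borel functions $v^n$ with $v^n(t,x)\in F(t,x,\tilde m^n_t)$ for all
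$(t,x)$, and numbers $\varepsilon_n\ge0$ tending to zero, such that
\begin{equation}\label{eq:approx}
(b^n,A^n)(t,x)=v^n(t,x)+(0,\varepsilon_n\Id)\quad\text{for }|x|<n;
\end{equation}
\item Borel functions $\xi^n:[0,T]\times\rd\to[0,\infty]$.
\end{itemize}
The functions $\xi^n$ will record the running cost in
Section~\ref{sect:control}. Elsewhere they are zero.

Let $\chi^n$ be the image of $m^n_t(dx)\,dt$ under the mapping
\[
(t,x)\mapsto\big(t,x,\tilde m^n_t,v^n(t,x),\xi^n(t,x)\big)
\in[0,T]\times Z\times V\times[0,\infty].
\]
Let $\Gamma$ be the union over $n$ of the ranges of these mappings. It is a Borel
set on which each $\chi^n$ is concentrated. Let $\mu$ be the image of
$m_t(dx)\,dt$ under $(t,x)\mapsto(t,x,m_t)$.

\begin{proposition}\label{prop:limit}
A subsequence of $(\chi^n)$ converges narrowly to a measure $\chi$ whose marginal
on $[0,T]\times Z$ is $\mu$. Moreover:
\begin{enumerate}[label=(\roman*)]
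\item the flow $(m_t)$ solves \eqref{eq:FPK} with
\begin{equation}\label{eq:bary}
(b,A)(t,x)\triangleq\int v\,\chi(d(v,\xi)\mid t,x,m_t),
\end{equation}
where $\chi(\cdot\mid t,z)$ is the disintegration of $\chi$ with respect to $\mu$;
\item $\mu(\mathcal H\cup\mathcal N)=0$ for each thin set $\mathcal N$;
\item for $\chi$-a.e. $(t,z,v,\xi)$ there are points
$(t,z_j,v_j,\xi_j)\in\Gamma$, with the same $t$, such that
$z_j\in\Lambda(t,z)$ and $(z_j,v_j,\xi_j)\to(z,v,\xi)$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: convergence and (i).} For each $t$, the measures
$m^n_t\otimes\delta_{\tilde m^n_t}$ converge narrowly to
$m_t\otimes\delta_{m_t}$. By dominated convergence, the marginals of $\chi^n$ on
$[0,T]\times Z$ converge to $\mu$. In particular, they are tight. By
\eqref{eq:local} and the compactness of $[0,\infty]$, the sequence $(\chi^n)$ is
tight. We pass to a subsequence that converges to some $\chi$.

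The open sets $\{|x|+\M_2(m)<R,\ |v|>C_R\}$ are null for each $\chi^n$, hence for
$\chi$. So \eqref{eq:bary} is well defined. Let
$\varphi\in C_c^{1,2}((0,T)\times\rd)$. By \eqref{eq:approx},
\[
\int\Big[\partial_t\varphi+\nabla\varphi\cdot\beta
+\tfrac12\tr(\nabla^2\varphi\,\Sigma)\Big]d\chi^n=O(\varepsilon_n)
\quad\text{for large }n.
\]
The numbers $\M_2(\tilde m^n_t)$ are uniformly bounded for large $n$. Hence the
integrand coincides almost everywhere, for $\chi$ and for these $\chi^n$, with
one bounded continuous function. Passing to the limit and integrating in $v$
first, we get (i).

\emph{Step 2: a localized estimate.} Fix countable bases of the topologies of $Z$
and of $V\times[0,\infty]$. Take a set $J\subset\{1,\dots,d\}$, basic open sets
$O\subset Z$ and $Q\subset V\times[0,\infty]$, and a rational $\lambda>0$. The set
\[
\mathcal T\triangleq\{t:\ \Sigma_J\ge\lambda\Id\text{ for all }z\in O
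\text{ and }(\beta,\Sigma)\in F(t,z)\}
\]
is coanalytic. For $B\subset[0,T]\times\R^J$, write
\[
[B]\triangleq\{(t,z,v,\xi):\ (t,x_J)\in B,\ z\in O,\ (v,\xi)\in Q\}.
\]
We claim that there is a nondecreasing function $\omega$, with $\omega(s)\to0$ as
$s\to0$, such that
\begin{equation}\label{eq:uac}
\limsup_{n\to\infty}\chi^n([B])\le\omega(|B|)
\quad\text{for each Borel }B\subset\mathcal T\times\R^J.
\end{equation}
If $J=\varnothing$, this holds with $\omega(s)=s$, because the time marginal of
$\chi^n$ is the Lebesgue measure.

Now let $J$ have $k\ge1$ elements. Let $X^n$ be the associated processes and
$\tau^n_R$ their exit times, and let $n\ge R$. If $t\in\mathcal T$, $t<\tau^n_R$
and $(X^n_t,\tilde m^n_t)\in O$, then $\det A^n_J(t,X^n_t)\ge\lambda^k$ by
\eqref{eq:approx}. The coefficients of the It\^o process
$(X^n_{t\wedge\tau^n_R})_J$ are bounded uniformly in $n$. So \ref{K:krylov} gives
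\[
\chi^n([B])\le T\sup_l\Prob(\tau^l_R<T)
+C(R)\,\lambda^{-k/(k+1)}|B|^{1/(k+1)}.
\]
The first term tends to zero as $R\to\infty$ by Lemma~\ref{lm:bounds}(ii). Taking
the upper limit in $n$ and then the infimum over $R$, we obtain \eqref{eq:uac}.

\emph{Step 3: a null set.} Let $\mathcal N$ be the thin set given by null sets
$N_J$. Keep the notation of Step 2, and put
\[
B_\Gamma\triangleq\{(t,x_J):\ (t,z,v,\xi)\in\Gamma,\ z\in O,\ (v,\xi)\in Q\},
\qquad
E\triangleq(\mathcal T\times\R^J)\setminus(B_\Gamma\setminus N_J).
\]
We show that $[E]$ is contained in a $\chi$-null set. The set $B_\Gamma$ is
analytic, so $E$ is universally measurable. Since $B\mapsto\chi([B])$ is a finite
Borel measure, it suffices to prove that $\chi([K])=0$ for each compact
$K\subset E$.

Let $K_0\subset\mathcal T$ be the projection of $K$ to $[0,T]$. Denote by
$K^\eta$ and $K_0^\eta$ the open $\eta$-neighborhoods of $K$ in $[0,T]\times\R^J$
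and of $K_0$ in $[0,T]$. Split $K^\eta$ into three Borel sets:
\[
B_1\triangleq K\setminus N_J,\qquad
B_2\triangleq\{(t,y)\in K^\eta:t\in K_0\}\setminus B_1,\qquad
B_3\triangleq\{(t,y)\in K^\eta:t\notin K_0\}.
\]
The set $B_1$ does not meet $B_\Gamma$, so $\chi^n([B_1])=0$. The set $B_2$ lies
in $\mathcal T\times\R^J$, and $|B_2|\le|K^\eta\setminus K|$. Finally,
$\chi^n([B_3])\le|K_0^\eta\setminus K_0|$. As $[K^\eta]$ is open,
\eqref{eq:uac} yields
\[
\chi([K])\le\liminf_{n\to\infty}\chi^n([K^\eta])
\le\omega(|K^\eta\setminus K|)+|K_0^\eta\setminus K_0|.
\]
The right-hand side tends to zero as $\eta\to0$, because $K$ and $K_0$ are
compact.

\emph{Step 4: (ii) and (iii).} Consider a point $(t,z,v,\xi)$ such that either
$(t,z)\in\mathcal N$ or the approximation in (iii) is impossible. Put $J=I(t,z)$.
By Definition~\ref{def:pattern}, $t\in\mathcal T$ if $\lambda$ and $O\ni z$ are
small enough. In the first case, $(t,x_J)\in N_J$. In the second case,
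$(t,x_J)\notin B_\Gamma$ if $O\ni z$ and $Q\ni(v,\xi)$ are small enough. In both
cases the point belongs to $[E]$ for one of the countably many choices of
$(J,O,Q,\lambda)$.

By Step 3, all such points lie in a $\chi$-null set. This proves (iii) and the
equality $\mu(\mathcal N)=0$. The equality $\mu(\mathcal H)=0$ is
Lemma~\ref{lm:walls}.
\end{proof}

\section{Existence of a solution}\label{sect:existence}

\begin{proof}[Proof of Theorem~\ref{th:existence}]
Let $f$ be the selection from Proposition~\ref{prop:selection}. Fix $n$, and put
$t_i\triangleq iT/n$ and $m^n_0\triangleq\nu$. Suppose that the flow $(m^n_t)$ is
known up to the time $t_i$. For $t\in[t_i,t_{i+1})$, and also for $t=T$ if
$i=n-1$, define
\begin{gather*}
\tilde m^n_t\triangleq m^n_{t_i},\qquad v^n(t,x)\triangleq f(t,x,\tilde m^n_t),\\
(b^n,A^n)(t,x)\triangleq\mathbf 1_{\{|x|<n\}}v^n(t,x)+(0,n^{-1}\Id).
\end{gather*}
These coefficients are Borel, bounded and uniformly elliptic. By \ref{K:exist},
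the flow extends to $[t_i,t_{i+1}]$ as a $W_2$-continuous solution of
\eqref{eq:FPK}. By \eqref{eq:integrated}, the pieces form a solution on $[0,T]$.

Since $\tilde m^n_t$ is a value taken by the flow at or before the time $t$,
Hypothesis~\ref{hyp:growth} shows that the triple $((m^n_t),b^n,A^n)$ is
admissible. By Lemma~\ref{lm:bounds}(iii), a subsequence of the flows converges
to some $(m_t)\in C([0,T];\prd)$ with $m_0=\nu$. This limit is uniformly
continuous, so $\sup_tW_2(\tilde m^n_t,m_t)\to0$ along the subsequence.

Apply Proposition~\ref{prop:limit} with $\varepsilon_n=1/n$. The flow $(m_t)$
solves \eqref{eq:FPK} with the coefficients \eqref{eq:bary}. It remains to verify
\eqref{eq:incl}.

Every point of $\Gamma$ satisfies $v=f(t,z)$. Hence, by parts (ii) and (iii) of
the proposition, $\mu$-a.e. $(t,z)$ has the following properties. It lies outside
$\mathcal H\cup\mathcal N_f$. It satisfies \ref{alt:lsc} or \ref{alt:usc}. And
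for $\chi(\cdot\mid t,z)$-a.e. $(v,\xi)$,
\[
v=\lim_{j\to\infty}f(t,z_j)\quad\text{for some }z_j\in\Lambda(t,z)
\text{ with }z_j\to z.
\]
Fix such a point $(t,z)=(t,x,m_t)$.

If \ref{alt:lsc} holds, then the restriction of $f(t,\cdot)$ to $\Lambda(t,z)$ is
continuous at $z$. So $v=f(t,z)$ almost surely, and
$(b,A)(t,x)=f(t,z)\in F(t,z)$.

If \ref{alt:usc} holds, then $v\in F(t,z)$ almost surely, by upper semicontinuity
and the closedness of $F(t,z)$. This set is compact and convex, so it contains the
barycenter $(b,A)(t,x)$.
\end{proof}

\section{Compactness of the solution sets}\label{sect:compact}

\begin{proof}[Proof of Theorem~\ref{th:compact}]
Each triple in $\mathcal E_F(\nu)$ is admissible. So $\mathcal S_F(\K)$ is
precompact by Lemma~\ref{lm:bounds}(iii).

Let $((m^n_t),b^n,A^n)\in\mathcal E_F(\nu^n)$ with $\nu^n\in\K$, and let the flows
converge to $(m_t)$. Then $m_0\in\K$. Apply Proposition~\ref{prop:limit} with
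\begin{equation}\label{eq:exact}
\tilde m^n_t=m^n_t,\qquad v^n=(b^n,A^n),\qquad\varepsilon_n=0.
\end{equation}
Every point of $\Gamma$ satisfies $v\in F(t,z)$. Suppose that \ref{alt:usc} holds
outside a thin set. Parts (ii) and (iii) of the proposition show that, for
$\chi$-a.e. $(t,z,v,\xi)$, the set $F(t,z)$ is convex and contains $v$. Hence the
coefficients \eqref{eq:bary} satisfy \eqref{eq:incl}, and
$(m_t)\in\mathcal S_F(\K)$. This proves (i).

Now suppose that \ref{alt:lsc} holds outside a thin set. Take $f$ from
Proposition~\ref{prop:selection}; it does not depend on the initial distribution.
The solution built in Section~\ref{sect:existence} satisfies
$(b,A)(t,x)=f(t,x,m_t)$ almost everywhere. So $\mathcal S_{\{f\}}(\nu)$ is
nonempty for each $\nu$.

The set $\mathcal S_{\{f\}}(\K)\subset\mathcal S_F(\K)$ is precompact. To see that
it is closed, use \eqref{eq:exact} with $v^n(t,x)=f(t,x,m^n_t)$.
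Propositions~\ref{prop:selection} and~\ref{prop:limit} give $v=f(t,z)$ for
$\chi$-a.e. $(t,z,v,\xi)$. Hence the limit flow belongs to
$\mathcal S_{\{f\}}(\K)$.
\end{proof}

\section{The control problem}\label{sect:control}

\begin{proof}[Proof of Theorem~\ref{th:control}]
By the lower bound on $f_0$, the functional $\mathcal J$ is well defined, with
values in $(-\infty,+\infty]$. Let $\nu^n\to\nu$ in $\prd$, and let
$((m^n_t),b^n,A^n)\in\mathcal E_F(\nu^n)$. We shall find
$((m_t),b,A)\in\mathcal E_F(\nu)$ such that
\begin{equation}\label{eq:liminf}
\mathcal J[(m_t),b,A]\le\liminf_{n\to\infty}\mathcal J[(m^n_t),b^n,A^n].
\end{equation}
This implies the theorem. Indeed, the sets $\mathcal E_F(\nu^n)$ are nonempty by
Theorem~\ref{th:existence}. Taking $\nu^n=\nu$ and a minimizing sequence gives an
optimal triple. Taking optimal triples for $\nu^n$ then gives the lower
semicontinuity of $\operatorname{Val}$.

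After passing to a subsequence, we may assume that the lower limit in
\eqref{eq:liminf} is a limit and that the flows converge to some $(m_t)$. All the
measures $m^n_t$ and $m_t$ lie in a compact set $\K'$. Let $C$ be the
corresponding constant in the lower bound on $f_0$, and put
$f_1\triangleq f_0+C(1+|x|^2)$. Apply Proposition~\ref{prop:limit} with the data
\eqref{eq:exact} and
\[
\xi^n(t,x)\triangleq f_1(t,x,m^n_t,v^n(t,x))\in[0,\infty].
\]
As in Section~\ref{sect:compact}, $v\in F(t,z)$ holds $\chi$-almost everywhere,
and \eqref{eq:bary} defines a triple in $\mathcal E_F(\nu)$.

By parts (ii) and (iii) of the proposition and the lower semicontinuity of $f_0$
along leaves, $\xi\ge f_1(t,z,v)$ holds $\chi$-almost everywhere. For $\mu$-a.e.
$(t,z)$, the function $f_1(t,z,\cdot)$ is convex and lower semicontinuous on
$F(t,z)$. Jensen's inequality and narrow convergence give
\begin{align*}
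\int_0^T\!\!\int f_1\big(t,x,m_t,(b,A)(t,x)\big)\,m_t(dx)\,dt
&\le\int f_1(t,z,v)\,d\chi\\
&\le\int\xi\,d\chi\le\liminf_{n\to\infty}\int\xi\,d\chi^n.
\end{align*}
Since $\M_2(m^n_t)\to\M_2(m_t)$ uniformly in $t$, we may subtract the integrals of
$C(1+|x|^2)$ from both sides. Adding $G(m_T)\le\liminf_nG(m^n_T)$, we obtain
\eqref{eq:liminf}.
\end{proof}

\section{Counterexamples}\label{sect:examples}

In all three examples $d=1$, and Hypothesis~\ref{hyp:growth} holds.

\begin{example}
\emph{Convexity cannot be deleted from \ref{alt:usc}, even if $\Sigma\equiv1$.}
Let $\gamma_t$ be the centered Gaussian law of variance $1+t$, and let $\Phi_t$ be
its distribution function. Define $F(t,x,m)\subset\{(1,1),(-1,1)\}$ by
\begin{align*}
(1,1)\in F(t,x,m)&\iff m((-\infty,x])\ge\Phi_t(x),\\
(-1,1)\in F(t,x,m)&\iff m((-\infty,x))\le\Phi_t(x).
\end{align*}
The values are nonempty, and both conditions are closed in $(t,x,m)$. So $F$ is
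jointly upper semicontinuous.

Suppose that $((m_t),b,1)\in\mathcal E_F(\gamma_0)$. By \ref{K:super} and
\ref{K:krylov}, the measure $m_t(dx)\,dt$ has a density $p\in L^2([0,T]\times\R)$.
Put $u(t,x)\triangleq m_t((-\infty,x])-\Phi_t(x)$. The definition of $F$ gives
$bu\,p=|u|\,p$ almost everywhere.

The $L^1$-distance between two distribution functions is at most the
$W_2$-distance between the measures, and $|u|\le1$. Hence $u\in C([0,T];L^2)$ and
$u(0)=0$. Also $u\in L^2(0,T;H^1)$, because $p$ is square integrable. Integrating
\eqref{eq:FPK} in $x$ gives $\partial_tu=\frac12\partial_x^2u-bp$ in
$L^2(0,T;H^{-1})$. The energy identity reads
\[
\tfrac12\|u(T)\|_{L^2}^2
+\int_0^T\!\!\int\big(\tfrac12|\partial_xu|^2+|u|\,p\big)\,dx\,dt=0.
\]
Thus $u=0$, and so $bp=0$. This contradicts $|b|=1$. Therefore
$\mathcal S_F(\gamma_0)=\varnothing$.
\end{example}

\begin{example}
\emph{The locally uniform bound in Definition~\ref{def:pattern} cannot be replaced
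by pointwise positivity.} This is the obstruction of Engelbert and Schmidt
\cite[\S5.5]{KS}. Let $F(t,x,m)=\{(0,x^2+\mathbf 1_{\{x=0\}})\}$. The diffusion
coefficient is positive everywhere, and $F$ does not depend on $m$.

Suppose that there is a solution starting from the Dirac mass at $0$. The
associated process $X$ is a continuous martingale. By the occupation formula,
\[
\int_0^T\mathbf 1_{\{X_t=0\}}\,dt
=\int_0^T\mathbf 1_{\{X_t=0\}}\,d\langle X\rangle_t=0.
\]
Hence $\E X_t^2=\int_0^t\E X_s^2\,ds$, and so $X\equiv0$. This contradicts the last
display.
\end{example}

\begin{example}\label{ex:closed}
\emph{Under \ref{alt:lsc}, the solution set need not be closed.} Let
$F\equiv\{(1,0),(-1,0)\}$. Dirac masses moving from the origin along zigzag paths
with slopes $\pm1$ are solutions. As the amplitude tends to zero, they converge to
the Dirac mass at rest. This limit is not a solution, since it requires $b(t,0)=0$
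for a.e. $t$.
\end{example}

\end{document}
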